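\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{From Matrix Denoising to Optimal Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denoising-based approximate message passing (D-AMP) turns a denoiser into a compressed sensing algorithm. Metzler, Maleki, and Baraniuk showed that it is optimal for subspaces and far from optimal for binary signals, and asked for which signal classes it is optimal. We prove that it is optimal for every class of matrices of bounded energy that is defined by singular values. Suppose that the number of Gaussian measurements is proportional to the number of entries. Then one version of D-AMP, which is told neither the spectrum nor the noise level, asymptotically matches on every matrix the error of the best estimator that is told all of the singular values and has unlimited computing power. This holds at every sampling rate and every noise level, including zero. In particular, Gaussian matrix sensing has no computationally hard phase for any such class or any orthogonally invariant prior on it. The reason is a monotonicity law. As a signal grows stronger, all the gaps between the singular values of its noisy version widen on average, and this forces the state evolution to have a single stable fixed point.
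\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Compressed sensing of matrices}

Let $x_o$ be a real $p\times q$ matrix with $p\le q$, viewed also as a vector of length $n=pq$. We wish to recover it from
\begin{equation}\label{eq:model}
y=\A x_o+w ,
\end{equation}
where $\A\in\R^{m\times n}$ has i.i.d.\ $N(0,1/m)$ entries and $w\sim N(0,\sigma_w^2I)$ is independent noise, with $\sigma_w\geq 0$. Throughout the paper $n\to\infty$ with
\[
p/q\to\alpha\in(0,1],\qquad m/n\to\delta\in(0,\infty).
\]

The D-AMP algorithm of Metzler, Maleki, and Baraniuk \cite{MMB}, which builds on the AMP algorithm of \cite{DMM}, reduces \eqref{eq:model} to a sequence of denoising problems. At each iteration it forms a vector that behaves like $x_o$ plus white Gaussian noise of some variance $\sigma^2$, and denoises it. If the denoiser has mean square error (MSE) $R(\sigma^2)$ per entry, the next variance is given by the {\em state evolution}
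\begin{equation}\label{eq:SE}
\sigma^2\ \longmapsto\ \sigma_w^2+R(\sigma^2)/\delta .
\end{equation}
The algorithm stalls at the first fixed point that it meets.

Can another algorithm do better, even when D-AMP has the best denoiser for the signal class? This is the {\em single class optimality} question of \cite[Sec.~III-G]{MMB}. For a subspace the answer is no. For sparse binary vectors it is yes: one noiseless measurement determines the signal, whereas D-AMP needs a number proportional to $n$. Identifying the classes on which D-AMP is optimal was left open there. We settle the question for all orthogonally invariant classes of matrices.

\subsection{Main contributions}

The {\em orbit} of $x_o$ is the set of matrices $Ux_oV^*$ with $U$ and $V$ orthogonal. A class is {\em invariant} if it is a union of orbits. Examples are low-rank matrices, Schatten balls, orthogonal matrices, and matrices whose singular values decay at a prescribed rate. We compare D-AMP with an oracle that knows the orbit.

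\begin{definition}
The {\em oracle risk} of $x_o$ is $M(x_o)=\inf_{\hat x}\frac1n\E\|\hat x(\A x+w,\A)-x\|_2^2$. Here $x$ is uniformly distributed on the orbit of $x_o$, and the infimum is over all estimators.
\end{definition}

Section \ref{sec:alg} describes a version of D-AMP with a single integer parameter $k$. Its only inputs are $y$ and $\A$, its output is denoted by $x^k$, and for fixed $k$ its cost is linear in the size of $\A$.

\begin{theorem}\label{thm:main}
For all $\alpha\in(0,1]$, $\delta>0$, $\sigma_w\ge0$, $B<\infty$, and $\epsilon>0$ there is a $k$ such that
\[
\lim_{n\to\infty}\ \sup_{\|x_o\|_2^2\le Bn}\ \Prob\Big(\tfrac1n\|x^k-x_o\|_2^2>M(x_o)+\epsilon\Big)=0 .
\]
\end{theorem}

The theorem and its proof have three consequences. (i) The same algorithm is asymptotically minimax on every invariant class, and Bayes optimal for every invariant prior, within the energy bound. (ii) The oracle risk is given by the unique solution of an explicit scalar equation. (iii) Without noise, the MSE of D-AMP vanishes as soon as $\delta$ reaches the normalized dimension of the orbit, and below that rate the MSE of no algorithm does. All of these statements also hold for symmetric matrices, with eigenvalues in place of singular values.

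The main step concerns denoising. Following \cite{MMB}, call $R(\sigma^2)/\sigma^2$ the {\em level} of a denoiser. We show that on every orbit the limiting level of the best denoiser increases as $\sigma$ decreases (Theorem \ref{thm:mono}), so \eqref{eq:SE} has at most one positive fixed point. We then show that no estimator can pass this fixed point (Theorem \ref{thm:oracle}). The second statement includes noiseless measurements, which is where the counterexample of \cite{MMB} arises.

\subsection{Related work}

\subsubsection{Matrix recovery}
Nuclear norm minimization recovers low-rank matrices \cite{RFP}, with a sample size and an error that are optimal up to constant factors \cite{CP}. Other convex penalties handle other spectral structures \cite{CRPW}. The link between phase transitions and minimax denoising was developed in \cite{DJM,DGM}. It was also found in \cite{DJM} that AMP reaches the dimension bound for block-sparse vectors with long blocks. Romanov and Gavish \cite{RG} ran AMP with a nonconvex singular value shrinker and found a phase transition for low-rank matrices that is close to the dimension bound.

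The closest works are Bayesian. Maillard et al.\ \cite{MTMKZ} and Erba et al.\ \cite{ETBMZ} used the replica method to predict the optimal error for products of Gaussian matrices, and proposed AMP with the optimal denoiser for that prior. Xu et al.\ \cite{XMZK} proved the variational formula for a family of invariant priors. See also \cite{NLS} for AMP with rank-one measurements. In this theory the optimal error corresponds to the global extremum of a potential, while AMP finds one particular stationary point. The two were observed to agree for the priors that were studied. To our knowledge it had not been proved that they always agree. Theorem \ref{thm:main} proves this, and it needs no prior.

\subsubsection{Matrix denoising}
Optimal invariant denoisers and their limiting risk are known, with varying generality and rigor \cite{BABP,MKMZ,TEKMZ,PBM}. The risk is an affine function of Voiculescu's free Fisher information \cite{Voi} or of its rectangular analog. We therefore do not claim the formula in Proposition \ref{prop:risk} as new. We prove it because we need it for arbitrary, possibly unbounded, spectra.

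\subsubsection{Lower bounds}
Our converse is an area argument in the spirit of \cite{MT,RP}. It also trades measurements for Gaussian side information, an idea that appears in \cite{Ree,BKMMZ}. The results of \cite{RP,BKMMZ} for the linear model concern independent entries and positive noise. We use a first moment bound on posterior samples that needs neither.

\subsection{Structure of the paper}
Section \ref{sec:alg} defines the algorithm. Section \ref{sec:theory} analyzes the denoising problem, proves Theorem \ref{thm:main}, and derives its consequences. Section \ref{sec:conclusion} lists what remains open. The three longer proofs are in the Appendix.

\section{D-AMP with singular value shrinkage}\label{sec:alg}

Let $\eta$ be a Lipschitz, piecewise $C^1$ function on $[0,\infty)$ with $\eta(0)=0$, extended to an odd function on $\R$. If $Y=\sum_{i\le p} s_iu_iv_i^*$ is a singular value decomposition, set $\eta(Y)=\sum_i\eta(s_i)u_iv_i^*$. In terms of the dilation
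\[
\tilde Y=\begin{pmatrix}0&Y\\ Y^*&0\end{pmatrix},
\]
this is the usual function of a symmetric matrix. Hence $Y\mapsto\eta(Y)$ is Lipschitz in the Frobenius norm, with the same constant as $\eta$. Write $\eta[s,t]=(\eta(s)-\eta(t))/(s-t)$, read as the right derivative when $s=t$. For almost every $Y$ the divergence is \cite{CST}
\begin{equation}\label{eq:div}
\dv\eta(Y)=\sum_i\eta[s_i,s_i]+(q-p)\sum_i\eta[s_i,0]+\sum_{i<j}\big(\eta[s_i,s_j]+\eta[s_i,-s_j]\big).
\end{equation}
We use \eqref{eq:div} as the definition for all $Y$. Our denoisers are $D_\eta(r)=\sqrt q\,\eta(r/\sqrt q)$.

Let $\mathcal D_k$ be the finite set of such functions that are linear on each interval $[i/k,(i+1)/k]$, $0\le i<k^2$, with a slope in $\{1/k,2/k,\dots,k\}$, and that have slope one on $[k,\infty)$. It contains the identity. Draw $x^0\sim N(0,I)$ and set $z^0=y-\A x^0$. For $t=0,\dots,k-1$, compute for each $\eta\in\mathcal D_k$
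\begin{equation}\label{eq:damp}
r^t=x^t+\A^*z^t,\qquad x_\eta=D_\eta(r^t),\qquad z_\eta=y-\A x_\eta+z^t\,\dv D_\eta(r^t)/m ,
\end{equation}
and let $(x^{t+1},z^{t+1})$ be the pair $(x_\eta,z_\eta)$ with the smallest $\|z_\eta\|_2$.

This is D-AMP with the greedy tuning rule of \cite[Sec.~III-F]{MMB}. The random start only avoids a degenerate first step when $x_o$ is near zero. An iteration costs one singular value decomposition and $|\mathcal D_k|+1$ multiplications by $\A$ or $\A^*$. We have not tried to keep $\mathcal D_k$ small.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Notation}

For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\op$ is the operator norm. We call a sequence of signals {\em converging} if $\|x_o\|_2^2\le Bn$ and the empirical law of the singular values of $x_o/\sqrt q$ converges weakly to a law $\nu$. By tightness, every sequence with $\|x_o\|_2^2\le Bn$ has a converging subsequence. We work with a converging sequence unless we say otherwise. The symmetrization of $\nu$ is $\tilde\nu$.

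Let $X$ be uniform on the orbit of $x_o/\sqrt q$, let $Z$ be independent of $X$ with i.i.d.\ $N(0,1/q)$ entries, and put
\[
Y=aX+Z,\qquad a=1/\sigma .
\]
This is denoising at noise variance $\sigma^2$, rescaled. The MSE per entry of $D_\eta$ and of the best denoiser are
\[
R_n(\eta,\sigma^2)=\tfrac1p\E\|\eta(\sigma Y)-X\|_2^2,\qquad R_n(\sigma^2)=\tfrac1p\E\|\E(X|Y)-X\|_2^2 .
\]
By invariance, both are unchanged if we condition on $X$. The function $R_n(\sigma^2)$ is nondecreasing and at most $\min(B,\sigma^2)$. Its level is
\begin{equation}\label{eq:level}
\kappa_n(a)=\frac{R_n(\sigma^2)}{\sigma^2}=\tfrac1p\E\|Z-\E(Z|Y)\|_2^2=1-\tfrac1p\E\|\E(Z|Y)\|_2^2 .
\end{equation}

We use the following facts about random matrices. First, $\|Z\|_\op\to1+\sqrt\alpha\le2$ in every $L^r$, $r<\infty$. Second, the empirical law of the singular values of $Y$ converges weakly, in probability, to a law $\mu_a$ that depends only on $(a,\nu,\alpha)$ \cite{DS}. The law $\mu_0$ is the Marchenko--Pastur law of singular values, which has a bounded density on $[1-\sqrt\alpha,1+\sqrt\alpha]$. Third, when $\alpha=1$ the equation of \cite{DS} identifies the symmetrization of $\mu_a$ with the free convolution of the semicircle law and the law $\tilde\nu$ scaled by $a$. By \cite{Bia}, this convolution has a continuous density whose values, up to a homeomorphism of the $u$ axis, are
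\begin{equation}\label{eq:biane}
\frac1\pi\inf\Big\{v\ge0:\ \int\frac{\tilde\nu(dt)}{a^2(u-t)^2+v^2}\le1\Big\},\qquad u\in\R .
\end{equation}

\subsection{Denoiser properties}

We begin with a fact that holds exactly in every dimension. Let $s_1\ge\dots\ge s_p$ be the singular values of $Y$, and set $s_{p+1}=0$. Part (i) below is a case of a familiar property of invariant convex functions \cite{Lew}.

\begin{lemma}\label{lem:gaps}
(i) For $a>0$, almost surely $\E(X|Y)=\sum_i\xi_iu_iv_i^*$ with $\xi_1\ge\dots\ge\xi_p\ge0$, where $u_i,v_i$ are the singular vectors of $Y$. (ii) For each $i\le p$, the mean gap $\E(s_i-s_{i+1})$ is a nondecreasing function of $a\ge0$.
\end{lemma}

\begin{proof}
Since $\|X\|_2$ is constant, $a\E(X|Y)$ is the gradient of the convex, orthogonally invariant function $Y\mapsto\log\E_X e^{a\langle X,Y\rangle}$. We may take $Y$ diagonal, and almost surely its diagonal entries are distinct and positive. The gradient is fixed by all changes of signs of rows and columns that fix $Y$, so it is diagonal too. Now apply the monotonicity of the gradient to $Y$ and to the matrix obtained from $Y$ by exchanging $s_i$ and $s_j$. This gives $(\xi_i-\xi_j)(s_i-s_j)\ge0$. Changing the sign of $s_i$ instead gives $\xi_is_i\ge0$. This proves (i).

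For fixed $X$ and $Z$, the function $a\mapsto s_i$ is $\|X\|_\op$-Lipschitz. Its derivative is $u_i^*Xv_i$ whenever $s_i$ is simple and positive. Conditioning on $Y$ gives $\frac{d}{da}\E s_i=\E\xi_i$ for $a>0$, and (ii) follows from (i).
\end{proof}

Let $Q_a$ be the right-continuous quantile function of $\mu_a$. The law of $s_i$ given $X$ does not depend on $X$, and $s_i$ is $1$-Lipschitz in $Z$, so its variance is at most $1/q$. Hence the mean order statistics converge to $Q_a$ at its continuity points. Lemma \ref{lem:gaps} then gives
\begin{equation}\label{eq:spread}
Q_{a'}-Q_a\ \text{ is nonnegative and nondecreasing on }(0,1)\qquad\text{for }0\le a<a' .
\end{equation}
Comparing with $\mu_0$, we see that every $\mu_a$ has a bounded density $\rho_a$ supported in $[1-\sqrt\alpha,\infty)$.

Call $\eta$ {\em regular} if it is $C^1$, $\eta(0)=0$, $\eta'>0$, and $\eta(s)=s$ for all large $s$.

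\begin{proposition}\label{prop:risk}
For each $a=1/\sigma>0$, $\kappa_n(a)$ converges to
\begin{equation}\label{eq:kappa}
\kappa(a)=1-\frac{\pi^2\alpha^2}{3}\int_0^\infty\rho_a(s)^3\,ds-(1-\alpha)^2\int_0^\infty\frac{\rho_a(s)}{s^2}\,ds ,
\end{equation}
where the last term is absent if $\alpha=1$. Moreover, $R(\sigma^2):=\sigma^2\kappa(1/\sigma)$ is the infimum of $\lim_nR_n(\eta,\sigma^2)$ over regular $\eta$.
\end{proposition}

The next result describes small noise. Define
\begin{equation}\label{eq:d}
d=1-\alpha\sum_{c\in\R}\tilde\nu(\{c\})^2-(1-\alpha)\,\tilde\nu(\{0\}) .
\end{equation}
If the atoms of $\nu$ come from exactly repeated singular values, $d$ is the limit of the dimension of the orbit divided by $n$.

\begin{proposition}\label{prop:dim}
We have $\lim_{a\to\infty}\kappa(a)=d$ and $\lim_{a_0\to\infty}\liminf_{n}\inf_{a\ge a_0}\kappa_n(a)\ge d$.
\end{proposition}

These two propositions are proved in Appendices \ref{app:risk} and \ref{app:dim}. We can now state the monotonicity law.

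\begin{theorem}\label{thm:mono}
The level $\kappa(a)$ is continuous and nondecreasing on $(0,\infty)$, and it runs from $0$ to $d$. It is strictly increasing unless $\nu$ is the point mass at zero, in which case $d=0$.
\end{theorem}

\begin{proof}
The distribution function of $\mu_a$ is Lipschitz and maps $Q_a(u)$ to $u$. Also, $Q_a$ carries Lebesgue measure to the absolutely continuous law $\mu_a$. So the chain rule gives $\rho_a(Q_a(u))Q_a'(u)=1$ for almost every $u$, and \eqref{eq:kappa} becomes
\begin{equation}\label{eq:energy}
1-\kappa(a)=\int_0^1\Big(\frac{\pi^2\alpha^2}{3\,Q_a'(u)^2}+\frac{(1-\alpha)^2}{Q_a(u)^2}\Big)du .
\end{equation}
By \eqref{eq:spread}, both terms are nonincreasing in $a$. Thus $R(\sigma^2)/\sigma^2$ is nonincreasing in $\sigma$ while $R(\sigma^2)$ is nondecreasing, and this implies continuity. The limits follow from $\kappa(a)\le Ba^2$ and Proposition \ref{prop:dim}.

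Suppose that $\nu$ is not the point mass at zero. The second moment of $\mu_a$ is $1+a^2\int t^2\nu(dt)$, as one sees by taking the singular values of $X$ to be quantiles of $\nu$. So $Q_{a'}\neq Q_a$ for $a'>a$, and if $\alpha<1$ the integral of the second term in \eqref{eq:energy} strictly decreases.

Now let $\alpha=1$. For $v>0$ the maximum over $u$ of the integral in \eqref{eq:biane} is attained, and it is strictly decreasing in $a$ because $\tilde\nu$ is not a point mass. Hence $\max\rho_a$ is strictly decreasing in $a$. It follows that $Q_{a'}'>Q_a'$ on a set of positive measure, so the integral of the first term strictly decreases.
\end{proof}

\begin{remark}
Theorem \ref{thm:mono} has no analog for vectors under permutations and changes of signs. For a vector of $\pm1$ entries the level first rises and then falls back to zero. This produces the spurious fixed point at which D-AMP stalls on binary signals.
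\end{remark}

\subsection{State evolution}

Set $R(0)=0$ and $F(v)=\sigma_w^2+R(v)/\delta$. For $\sigma>0$ the equation $F(\sigma^2)=\sigma^2$ reads
\begin{equation}\label{eq:fixed}
\kappa(1/\sigma)+\delta\sigma_w^2/\sigma^2=\delta .
\end{equation}
By Theorem \ref{thm:mono}, it has exactly one solution $\sigma_*$ if $\sigma_w>0$ or $\delta<d$. Otherwise it has none, and we set $\sigma_*=0$. In both cases $F(v)<v$ for all $v>\sigma_*^2$. Define
\[
\theta_*=R(\sigma_*^2)=\delta(\sigma_*^2-\sigma_w^2).
\]

We use the following theorem of Berthier, Montanari, and Nguyen \cite[Thm.~14]{BMN}. Run AMP from zero, for a fixed number of iterations, with deterministic denoisers $D_t$ that are Lipschitz uniformly in $n$. Assume that $\|w\|_2^2/m\to\sigma_w^2$ and that $\|x_o\|_2^2/n$ converges. Assume also that $\frac1n\E\langle x_o,D_t(x_o+\varepsilon)\rangle$ and $\frac1n\E\langle D_s(x_o+\varepsilon),D_t(x_o+\varepsilon')\rangle$ have finite limits for all jointly white Gaussian $\varepsilon,\varepsilon'$. Let $\tau_0^2=\sigma_w^2+\lim\|x_o\|_2^2/m$, and let $\tau_t^2$ follow \eqref{eq:SE} with the limiting risks of the $D_t$. Suppose that each $\tau_t>\sigma_w$, and that the Onsager coefficients differ from $\frac1m\E\dv D_t(x_o+\tau_t\varepsilon_0)$, $\varepsilon_0\sim N(0,I)$, by $o(1)$ in probability. Then $\|z^t\|_2^2/m\to\tau_t^2$, and every uniformly pseudo-Lipschitz function of $(r^t,x_o)$ differs by $o(1)$ from its mean at $(x_o+\tau_t\varepsilon_0,x_o)$, in probability.

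\begin{lemma}\label{lem:SE}
Fix $k$, and let $\theta^t=\|x^t-x_o\|_2^2/n$ and $v^t=\|z^t\|_2^2/m$. With probability tending to one, uniformly over $\|x_o\|_2^2\le Bn$, we have at all iterations
\begin{equation}\label{eq:track}
\theta^0\le B+2,\qquad |v^t-\sigma_w^2-\theta^t/\delta|\le\frac1k,\qquad \theta^{t+1}\le\min_{\eta\in\mathcal D_k}R_n(\eta,v^t)+\frac1k .
\end{equation}
The same holds if the noise variance only converges to $\sigma_w^2$.
\end{lemma}

\begin{proof}
It is enough to show that every sequence of signals has a subsequence along which \eqref{eq:track} holds. We may condition on $w$ and $x^0$ with $\|w\|_2^2/m\to\sigma_w^2$, $\|x^0\|_2^2\le2n$, and $\frac12\le\theta^0\le B+2$. Subtracting $x^0$ from the signal and shifting the denoisers accordingly reduces the iteration to one that starts from zero.

First fix the shrinkers $\eta_0,\dots,\eta_{k-1}\in\mathcal D_k$ in advance. The required limits exist along a converging subsequence, because the expectations involved are locally bounded and equicontinuous in the covariance. By \eqref{eq:div}, $\dv D_\eta\ge n/k$. Stein's identity and the Cauchy--Schwarz inequality then give $R_n(\eta,\sigma^2)\ge\sigma^2/k^2$. Since $\tau_0>\sigma_w$, every $\tau_t>\sigma_w$.

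We check the Onsager coefficients by induction. Once the theorem applies to $r^t$, Lipschitz test functions show that the singular values of $r^t/\sqrt q$ have the same limit law as those of $(x_o+\tau_t\varepsilon_0)/\sqrt q$. This law has no atoms, and $\eta[s,s']$ is bounded and continuous for $s\ne s'$. By \eqref{eq:div}, the two normalized divergences have the same limit. So the theorem applies to the next iteration.

We conclude that $v^t=\sigma_w^2+\theta^t/\delta+o(1)$ and $\theta^{t+1}=R_n(\eta_t,v^t)+o(1)$ in probability. There are finitely many sequences of shrinkers, so this holds for all of them at once. Therefore minimizing $\|z_\eta\|_2$ minimizes $R_n(\eta,v^t)$ up to $o(1)$.
\end{proof}

\begin{lemma}\label{lem:conv}
Take a converging sequence of signals, integers $k=k_n\to\infty$, and any nonnegative numbers that satisfy \eqref{eq:track}. Then $\limsup_n\theta^{k}\le\theta_*$.
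\end{lemma}

\begin{proof}
Let $\bar v=\sigma_w^2+(B+2)/\delta+1$. We first claim that $\min_{\eta\in\mathcal D_k}R_n(\eta,v)\le R(v)+o(1)$ uniformly over $v\le\bar v$. Fix $\epsilon>0$. For $v\le\epsilon$ the identity has risk at most $\epsilon$. For a fixed regular $\eta$, the function $\sigma\mapsto R_n(\eta,\sigma^2)^{1/2}$ is Lipschitz uniformly in $n$. Hence, by Proposition \ref{prop:risk} and compactness, the best of finitely many regular shrinkers has risk at most $R(v)+\epsilon$ on all of $[\epsilon,\bar v]$ for large $n$. Round the values of a regular $\eta$ at the points $i/k$ to multiples of $k^{-2}$ and interpolate. For large $k$ this gives elements of $\mathcal D_k$ that converge to $\eta$ uniformly. The claim follows.

Thus $v^{t+1}\le F(v^t)+o(1)$ uniformly in $t$ as long as $v^t\le\bar v$. That bound persists because $F\le\sigma_w^2+B/\delta$. For small $\epsilon>0$ there is a $c>0$ with $F(v)\le v-c$ on $[\sigma_*^2+\epsilon,\bar v]$. Since $F$ is nondecreasing, for large $n$ the sequence $v^t$ falls below $\sigma_*^2+\epsilon$ within $2\bar v/c+1$ steps and stays there. Finally, $\theta^k\le\delta(v^k-\sigma_w^2+1/k)$.
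\end{proof}

Letting $k$ grow slowly enough with $n$, we obtain
\begin{equation}\label{eq:achieve}
\tfrac1n\|x^{k}-x_o\|_2^2\le\theta_*+o(1)\quad\text{in probability, uniformly over the orbit.}
\end{equation}

\subsection{Optimality of D-AMP}

\begin{theorem}\label{thm:oracle}
For a converging sequence, $M(x_o)\to\theta_*$. Moreover, if the signal $x$ is uniform on the orbit of $x_o$, then $\Prob(\frac1n\|\hat x-x\|_2^2\le\theta_*-\epsilon)\to0$ for every sequence of estimators $\hat x$ and every $\epsilon>0$.
\end{theorem}

The proof varies the number of measurements, so we change the normalization. From now on in this argument, $x$ is the random signal divided by $\sqrt n$, so that $\|x\|_2^2\le B$. The measurements are
\[
y_i=\langle \G_i,x\rangle+\omega w_i,\qquad i=1,2,\dots,
\]
with independent $\G_i\sim N(0,I)$ and $w_i\sim N(0,1)$. The first $m$ of them are equivalent to \eqref{eq:model} when $\omega^2=m\sigma_w^2/n$. We allow any sequence $\omega=\omega_n>0$ with $\omega^2\to\omega_\infty^2:=\delta\sigma_w^2$, and we fix a constant $B_1\ge\max(1,B+\omega^2)$.

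Call $u>0$ {\em admissible} if $\omega_\infty>0$ or $u<d$. For such $u$ let $g(u)$ be the unique solution of $\kappa(\sqrt g)+\omega_\infty^2g=u$, and set
\[
V(u)=u/g(u)=R(1/g(u))+\omega_\infty^2 .
\]
By Theorem \ref{thm:mono}, $V$ is positive, continuous, and nonincreasing. If $\delta$ is admissible, $V(\delta)=\theta_*+\omega_\infty^2$. By \eqref{eq:achieve}, D-AMP applied to the first $\lfloor un\rfloor$ measurements returns an $\hat x$ with $\|\hat x-x\|_2^2+\omega^2\le V(u)+o(1)$ in probability.

Let $\mathsf p$ denote conditional densities, with $x$ integrated out, and define
\[
J(j)=-2\log \mathsf p(y_1,\dots,y_j\,|\,\G_1,\dots,\G_j)-j\log(2\pi e).
\]
The next result says that the measurements cannot be predicted better than D-AMP predicts them. It is proved in Appendix \ref{app:entropy}.

\begin{proposition}\label{prop:entropy}
For each admissible $\delta'$ and each $\epsilon>0$ there are integers $m'$ with $m'/n\to\delta'$ such that, with probability tending to one, $J(m')/n\ge\int_0^{\delta'}\log V(u)\,du-\epsilon$.
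\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Projecting the output of D-AMP onto the ball that contains the orbit, and using \eqref{eq:achieve}, gives $\limsup M(x_o)\le\theta_*$. So it suffices to prove the second assertion. We may assume $\theta_*>0$, and then $\delta$ is admissible.

Suppose that, along a subsequence, some estimator from $m$ measurements satisfies $\|\hat x-x\|_2^2\le\theta_*-c$ with probability at least $c$, where $c>0$. If $\sigma_w=0$, we first introduce noise as follows. For each $n$, approximate the estimator in probability by a continuous function of the data, and then choose $\omega_n\in(0,1/n)$ so small that the noise barely changes its value. After halving $c$, the supposition holds with $\omega_n>0$.

Put $W_*=V(\delta)-c/2>0$. By continuity there are an admissible $\delta'>\delta$ and an $\epsilon>0$ with
\[
(\delta'-\delta)\log W_*\le\int_\delta^{\delta'}\log V(u)\,du-3\epsilon .
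\]
Choose $0=u_0<\dots<u_r=\delta$, $W_0=B_1$, and $W_i>V(u_i)$ for $0<i<r$, such that $\sum_{i<r}(u_{i+1}-u_i)\log W_i\le\int_0^\delta\log V+\epsilon$. Take $m'$ from Proposition \ref{prop:entropy}. Cut the first $m'$ measurements into blocks at the indices $\lfloor u_in\rfloor$, $0<i<r$, and at $m$.

Consider a block of $b$ measurements with matrix $\G$ and values $y$. Let $\hat x$ be computed from the $j$ earlier measurements, and let $W>0$ be a constant. The ratio of the $N(\G\hat x,WI)$ density to the true conditional density of $y$ has mean one. By Markov's inequality, with probability at least $1-1/n$,
\[
J(j+b)-J(j)\le b\log W+\|y-\G\hat x\|_2^2/W-b+2\log n .
\]
Here $\|y-\G\hat x\|_2^2$ equals $\|x-\hat x\|_2^2+\omega^2$ times a $\chi_b^2$ variable. So on the event $\|x-\hat x\|_2^2+\omega^2\le W$, the right side is at most $b\log W+o(n)$ outside an event of vanishing probability.

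Use $\hat x=0$ and $W_0$ for the first block, D-AMP and $W_i$ for the next ones, and the supposed estimator and $W_*$ for the last. With probability at least $c-o(1)$ we get $J(m')/n\le\int_0^{\delta'}\log V-2\epsilon+o(1)$. This contradicts Proposition \ref{prop:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that no $k$ works. Then for each $k$ there are infinitely many $n$, and signals, for which the event $\theta^k>M(x_o)+\epsilon$ has probability bounded away from zero. By Lemma \ref{lem:SE}, this event intersects the event \eqref{eq:track} when $n$ is large. We thus obtain dimensions $n_k\to\infty$, signals, and numbers that satisfy both \eqref{eq:track} and $\theta^k>M(x_o)+\epsilon$. Pass to a converging subsequence. Lemma \ref{lem:conv} gives $\limsup\theta^k\le\theta_*$, while Theorem \ref{thm:oracle} gives $M(x_o)\to\theta_*$. This is a contradiction.
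\end{proof}

We return to the normalization \eqref{eq:model} and answer the single class optimality question.

\begin{corollary}\label{cor:minimax}
Let $k$ be as in Theorem \ref{thm:main}, and let $\bar x$ be the projection of $x^k$ onto the ball $\{\|x\|_2^2\le Bn\}$. Uniformly over invariant classes $C$ contained in this ball,
\[
\sup_{x_o\in C}\tfrac1n\E\|\bar x-x_o\|_2^2\le\inf_{\hat x}\sup_{x_o\in C}\tfrac1n\E\|\hat x-x_o\|_2^2+\epsilon+o(1).
\]
Likewise, $\bar x$ is within $\epsilon+o(1)$ of the Bayes risk of every orthogonally invariant prior on the ball.
\end{corollary}

\begin{proof}
The projection does not increase the loss and bounds it by $4B$. So the risk at $x_o$ is at most $M(x_o)+\epsilon+o(1)$. The minimax risk is at least $\sup_CM$, since $C$ contains the orbit of each of its points. The Bayes risk is at least $\E M(x_o)$, since revealing the orbit can only help.
\end{proof}

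\subsection{Phase transition and noise sensitivity}

\begin{corollary}\label{cor:pt}
If $\sigma_w=0$, then $\theta_*=0$ if and only if $\delta\ge d$. If $\sigma_w>0$ and $\delta>d$, then $\theta_*\le d\sigma_w^2/(1-d/\delta)$, and $\theta_*$ tends to this bound when $\nu$ is scaled by a factor that tends to infinity.
\end{corollary}

\begin{proof}
The first claim follows from the discussion of \eqref{eq:fixed}. For the second, write $\theta_*=\kappa\sigma_w^2/(1-\kappa/\delta)$ with $\kappa=\kappa(1/\sigma_*)\le d$. Scaling by $t$ replaces $\kappa(a)$ by $\kappa(ta)$, and $\sigma_*^2\le\sigma_w^2/(1-d/\delta)$ stays bounded. So $\kappa\to d$.
\end{proof}

The bound in Corollary \ref{cor:pt} is the noise sensitivity bound of \cite[Prop.~2]{MMB} for a denoiser of level $d$. Theorem \ref{thm:oracle} shows that, for matrices, no other algorithm has a smaller one.

\begin{example}
If $x_o$ has rank $r$ proportional to $p$ and $\nu$ has no other atom than the resulting one at zero, then $dn=r(p+q-r)+o(n)$. This is the dimension bound that was approached in \cite{RG}. If $x_o/\sqrt p$ is a $p\times p$ orthogonal matrix, then $d=1/2$. The guarantee for spectral norm minimization requires $\delta>3/4$ \cite{CRPW}. D-AMP reaches $1/2$ without being told that the matrix is orthogonal.
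\end{example}

\subsection{Symmetric matrices}

All the results hold on the space of symmetric $p\times p$ matrices with the Frobenius inner product. Here $n=p(p+1)/2$, $q=n/p$, the orbits are $\{Ux_oU^*\}$, and $\sqrt q\,Z$ is a standard Gaussian element of the space. Eigenvalues replace singular values, and each matrix replaces its own dilation. This covers, for example, every class of covariance matrices that is defined by the spectrum.

The proofs change only as follows. Shrinkers are defined on $\R$ and need not be odd or vanish at zero. The elements of $\mathcal D_k$ have their knots in $[-k,k]$, and $\eta(0)$ is a multiple of $k^{-2}$ in $[-k,k]$. In \eqref{eq:div} only the terms $\eta[s_i,s_i]$ and $\eta[s_i,s_j]$ remain. In Lemma \ref{lem:gaps} and \eqref{eq:spread} we drop the statements about signs and about $i=p$. The law $\mu_a$ is the free convolution of the semicircle law with $\nu$ scaled by $a$ \cite{Pas}. The computations are then those of the case $\alpha=1$, with $\nu$ and $\rho_a$ in place of their symmetrizations. They give
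\[
\kappa(a)=1-\frac{4\pi^2}{3}\int_\R\rho_a(s)^3\,ds,\qquad d=1-\sum_c\nu(\{c\})^2 ,
\]
and $\kappa$ is strictly increasing unless $\nu$ is a point mass.

\section{Conclusions}\label{sec:conclusion}

When all the structure of a matrix lies in its spectrum, reducing compressed sensing to denoising loses nothing asymptotically. D-AMP with a greedily tuned singular value shrinker matches every estimator, including one that knows the spectrum and exploits measurements of infinite precision.

Our results are limited to Gaussian measurements, bounded energy per entry, and $m$ proportional to $n$. They give no rate of convergence, and recovery here means vanishing MSE rather than exact equality. It would be interesting to extend them to $m=o(n)$ and to matrix completion. Another open problem is to find the other symmetry groups on whose orbits the denoising level is monotone.

\appendix

\subsection{Proof of Proposition \ref{prop:risk}}\label{app:risk}

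Fix $a$. Let $\rho(s)=\rho_a(|s|)/2$, and let $H\rho(s)=\mathrm{p.v.}\int\rho(t)/(s-t)\,dt$. Since $\rho\in L^1\cap L^\infty$, the truncated integrals converge in $L^2$. Hence, for bounded Lipschitz $f$,
\begin{equation}\label{eq:hilbert}
\iint f[s,t]\rho(s)\rho(t)\,ds\,dt=2\int f\rho\,H\rho .
\end{equation}
We also use the identity $\int\rho\,(H\rho)^2=\frac{\pi^2}{3}\int\rho^3$, which holds for $\rho\in L^3$ \cite[Lemma 3.3]{Voi}. Put
\[
\zeta(s)=2\alpha H\rho(s)+(1-\alpha)/s .
\]
If $\alpha<1$, then $1/s$ agrees with a bounded Lipschitz function on the support of $\rho$, and \eqref{eq:hilbert} gives $2\int\rho\,H\rho/s=-(\int\rho/s)^2=0$. So the cross term in $\int\zeta^2\rho$ vanishes. In all cases $\int\zeta^2d\mu_a=1-\kappa(a)$, with $\kappa(a)$ defined by \eqref{eq:kappa}.

{\em Upper bound.} Let $f$ be odd, bounded, Lipschitz, and piecewise $C^1$. By Stein's identity, \eqref{eq:div}, the absence of atoms in $\mu_a$, and \eqref{eq:hilbert},
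\[
\tfrac1p\E\langle Z,f(Y)\rangle=\tfrac1n\E\dv f(Y)\to(1-\alpha)\int f[s,0]\rho(s)\,ds+\alpha\iint f[s,t]\rho(s)\rho(t)\,ds\,dt=\int f\zeta\,d\mu_a .
\]
Therefore
\begin{equation}\label{eq:ef}
\tfrac1p\E\|Z-f(Y)\|_2^2\to e(f)^2:=\kappa(a)+\int(f-\zeta)^2d\mu_a .
\end{equation}
Such functions are dense in $L^2(\mu_a)$, so \eqref{eq:level} gives $\limsup\kappa_n(a)\le\kappa(a)$. Given $X$, the variable $p^{-1/2}\|Z-f(Y)\|_2$ is an $O(n^{-1/2})$-Lipschitz function of $\sqrt qZ$, and its law does not depend on $X$. Hence it converges to $e(f)$ in probability.

{\em Lower bound.} We have $\|\E(Z|Y)\|_\op\le\E(\|Z\|_\op\,|\,Y)\le3$ with probability tending to one. On this event, interpolate the points $(0,0)$ and $(s_i,s_i-a\xi_i)$ linearly, and extend by a constant. Lemma \ref{lem:gaps}(i) shows that $\E(Z|Y)=f(Y)$ for a random $f$ in the fixed class
\[
\mathcal K=\{f:[0,\infty)\to[-3,3]\ :\ s-f(s)\text{ is nonnegative and nondecreasing}\}.
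\]

Fix $\epsilon>0$. The class $\mathcal K$ is covered by finitely many brackets $\underline f\le f\le\overline f$ of step functions with $\int(\overline f-\underline f)^2d\mu_a\le\epsilon^2$. To build them, round the monotone function $s-f(s)$ up and down on a fine partition of a long interval, and use $\pm3$ beyond it.

Each element of $\mathcal K$ is also a limit in $L^2(\mu_a)$ of functions $f$ for which $s-f(s)$ is regular. Indeed, one can cap $s-f(s)$ at a large value $L$ on $[0,L]$, replace it by $s$ beyond $L$, smooth it, and mix it with the identity. So for each bracket there is a function $f_l$ of this kind with $\max(|\overline f-f_l|,|\underline f-f_l|)$ of norm at most $2\epsilon$ in $L^2(\mu_a)$.

These maxima are bounded and almost everywhere continuous, so their empirical norms converge. With probability tending to one, some $l$ therefore satisfies $p^{-1/2}\|\E(Z|Y)-f_l(Y)\|_2\le3\epsilon$, and
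\[
p^{-1/2}\|Z-\E(Z|Y)\|_2\ge\min_le(f_l)-4\epsilon .
\]
Letting $\epsilon\to0$ gives
\[
\liminf\kappa_n(a)\ge\inf\{e(f)^2:\ s-f(s)\text{ is regular}\}\ge\kappa(a).
\]
By the upper bound, both inequalities are equalities. Finally, $\eta(s)=s-\sigma f(s/\sigma)$ is regular exactly when $s-f(s)$ is, and $R_n(\eta,\sigma^2)\to\sigma^2e(f)^2$ by \eqref{eq:ef}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:dim}}\label{app:dim}

If $u_i',v_i'$ are the singular vectors of $X$, an eigenbasis of $\tilde X$ consists of the $2p$ vectors $(u_i',\pm v_i')/\sqrt2$ and the $q-p$ null vectors $(0,v_j')$, $j>p$. In this basis the entries of $\tilde Z$ between two of those null vectors vanish. All other entries have variance $1/(2q)$, apart from $4p$ entries of variance at most $1/q$.

{\em Lower bound.} Fix $h>0$. Call an entry {\em near} if its two eigenvalues of $\tilde X$ differ by at most $h$, and {\em far} otherwise. Counting entries gives
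\[
\limsup_n\tfrac1{2p}\E\|\tilde Z_{\rm near}\|_2^2\le\alpha\,(\tilde\nu\otimes\tilde\nu)\{|t-t'|\le h\}+(1-\alpha)\,\tilde\nu([-h,h]),
\]
and the right side tends to $1-d$ as $h\to0$.

Let $S=\E(Z|Y)$. By Lemma \ref{lem:gaps}(i), $\tilde S$ commutes with $\tilde Y$. So $a(\tilde X\tilde S-\tilde S\tilde X)=\tilde S\tilde Z-\tilde Z\tilde S$, which implies $\|\tilde S_{\rm far}\|_2\le2\|Z\|_\op\|\tilde S\|_2/(ah)$. Hence
\[
\E\|\tilde S\|_2^2=\E\langle\tilde Z,\tilde S\rangle\le\E\Big[\Big(\|\tilde Z_{\rm near}\|_2+\frac{2\|Z\|_\op\|\tilde Z\|_2}{ah}\Big)\|\tilde S\|_2\Big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:level}, for every $a$,
\[
\sqrt{1-\kappa_n(a)}\le\Big(\tfrac1{2p}\E\|\tilde Z_{\rm near}\|_2^2\Big)^{1/2}+\frac{2(\E\|Z\|_\op^4)^{1/2}}{ah}.
\]
Taking $h$ small and then $a_0$ large proves the second assertion. It also gives $\liminf_{a\to\infty}\kappa(a)\ge d$.

{\em Upper bound.} Since $\kappa$ depends only on $\nu$ and $\alpha$, we may take the singular values of $X$ to be quantiles of $\nu$. The atoms of $\nu$ then come from exactly repeated values. Fix a finite symmetric set of numbers $c$ that contains zero. Let $P_c$ be the spectral projection of $\tilde X$ at $c$. Let $\Pi_c$ and $\Pi_c'$ be those of $\tilde Y$ on $[ac-3,ac+3]$ and $[ac-\sqrt a,ac+\sqrt a]$. Below, $o(\cdot)$ refers to $n\to\infty$ followed by $a\to\infty$, and we work on the event $\|Z\|_\op\le3$.

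By Weyl's inequality,
\[
\operatorname{rank}P_c\le\operatorname{rank}\Pi_c\le\operatorname{rank}\Pi_c'\le\operatorname{rank}P_c+o(p).
\]
The identity $(\tilde Y-acI)P_c=\tilde ZP_c$ gives $\|(I-\Pi_c')P_c\|_\op\le3/\sqrt a$. Together these show that $\|P_c-\Pi_c\|_2^2=o(p)$. The matrices $\Pi_c(\tilde Y-acI)$ and $\tilde Z$ have operator norm at most $3$. So, up to errors of Frobenius norm $o(\sqrt p)$,
\[
\Pi_c(\tilde Y-acI)\Pi_c\approx\Pi_c(\tilde Y-acI)P_c=\Pi_c\tilde ZP_c\approx P_c\tilde ZP_c .
\]
The sum over $c$ of the left side is a function of $Y$ with bounded operator norm, and we use it to estimate $\tilde Z$. By \eqref{eq:level},
\[
\kappa_n(a)\le\tfrac1{2p}\E\Big\|\tilde Z-\sum_cP_c\tilde ZP_c\Big\|_2^2+o(1)=1-\alpha\sum_c\tilde\nu(\{c\})^2-(1-\alpha)\tilde\nu(\{0\})+o(1).
\]
Letting the finite set exhaust the atoms gives $\limsup_{a\to\infty}\kappa(a)\le d$. \hfill$\square$

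\subsection{Proof of Proposition \ref{prop:entropy}}\label{app:entropy}

For $c\in\R^n$ write $\ell(c)=\log(\|x-c\|_2^2+\omega^2)$. We first show that a block of measurements which is easy to predict also improves our estimate of the signal.

\begin{lemma}\label{lem:block}
Let $x$ have any law $\pi$ with bounded support. Let $y=\G x+\omega w$ consist of $b$ new measurements, and define $h$ by $\mathsf p(y|\G)=(2\pi e^{1+h})^{-b/2}$. Fix $c\in\R^n$, $\beta\in(0,1)$, $\Delta>0$, and an integer $N\geq1$, and put $h'=h+\Delta+\frac4b\log N$. From $(y,\G)$ and independent randomness one can compute a list of three vectors, one of which is $c$, such that
\[
\min_{c'\ {\rm in\ the\ list}}\ell(c')\le\ell(c)+\frac\beta2\big(h'+2\beta-\ell(c)\big),
\]
except with probability $3/N+\exp(-b(\Delta-1+e^{-\Delta})/2)$.
\end{lemma}

\begin{proof}
Let $x'$ be drawn from the posterior, and let $\phi$ be the $N(0,\omega^2I)$ density on $\R^b$. Put $v=y-\G c$ and $\lambda=\langle x-c,x'-c\rangle e^{-\ell(c)}$. By Bayes' rule, for every nonnegative function $\Gamma$,
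\begin{equation}\label{eq:bayes}
\E\big[\mathsf p(y|\G)\,\Gamma(x,x',v)\big]=\int\E\big[\phi(y-\G x')\,\Gamma(x,x',v)\big]\,\pi(dx').
\end{equation}

Fix $x$ and $x'$ on the right side. The mean of $\phi(y-\G x')$ is $(2\pi(\|x-x'\|_2^2+2\omega^2))^{-b/2}$. Given $v$ as well, $y-\G x'$ is Gaussian with mean $(1-\lambda)v$ and a covariance that is a multiple of the identity. So the conditional mean of $\phi(y-\G x')$ is the value of a centered isotropic Gaussian density at $(1-\lambda)v$. Maximizing over its variance bounds it by $(2\pi e(1-\lambda)^2\|v\|_2^2/b)^{-b/2}$. Take for $\Gamma$ the reciprocals of these two expressions. Then \eqref{eq:bayes} gives
\[
\E\Big(\frac{\|x-x'\|_2^2+2\omega^2}{e^{1+h}}\Big)^{b/2}\le1,\qquad \E\Big(\frac{(1-\lambda)^2\|v\|_2^2}{b\,e^{h}}\Big)^{b/2}\le1 .
\]
Each fraction thus exceeds $N^{4/b}$ with probability at most $N^{-2}$. Also, $\|v\|_2^2e^{-\ell(c)}$ is a $\chi^2_b$ variable. By Chernoff's bound it is at least $be^{-\Delta}$, except with the second probability in the statement.

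Now draw $N$ posterior samples, and let $x'$ be the one nearest to $c$. The samples and $x$ are exchangeable, so $\|x'-c\|_2\le\|x-c\|_2$ except with probability $1/N$. Put $E=\ell(c)-h'$. A union bound shows that, outside the stated exceptional probability, we have this inequality together with
\[
\ell(x')\le h'+1,\qquad\lambda\ge1-e^{-E/2}.
\]

The list consists of $c$, $x'$, and $c''=c+\beta(x'-c)$. We must show that one of them changes $\ell$ by at most $\beta^2-\beta E/2$. If $E\le0$, take $c$. If $E>2$, then $\ell(x')-\ell(c)\le1-E\le-E/2$. If $0<E\le2$, then $\lambda\ge E/4$, and expanding the square gives $e^{\ell(c'')-\ell(c)}\le1-2\beta\lambda+\beta^2\le1+\beta^2-\beta E/2$.
\end{proof}

{\em Side information.} Let $\pi$ be the law of $x$. Let $\mathcal B$ be an independent standard Brownian motion in $\R^n$, and suppose that we also observe $U_t=tx+\mathcal B_t$ for $t\le\gamma$. With $\phi$ now the scalar $N(0,\omega^2)$ density, define
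\[
J(j,\gamma)=\omega^2\gamma-j\log(2\pi e)-2\log\int e^{\langle x'-x,\mathcal B_\gamma\rangle-\gamma\|x'-x\|_2^2/2}\prod_{i\le j}\phi(y_i-\langle\G_i,x'\rangle)\,\pi(dx').
\]
Then $J(j,0)=J(j)$. The measure being integrated is proportional to the posterior given $j$ measurements and $U$ up to time $\gamma$. We record four facts. In (b) and (c), $N\ge1$ is arbitrary.

(a) The increment $J(j+b,\gamma)-J(j,\gamma)$ equals $bh$, where $h$ is as in Lemma \ref{lem:block} with this posterior as the prior.

(b) Let $c$ be computed from these observations and independent randomness, and let $\gamma'>\gamma$. Except with probability $2/N$,
\[
J(j,\gamma')-J(j,\gamma)\le\Big(\sqrt{(\gamma'-\gamma)e^{\ell(c)}}+\sqrt{2\log N}\Big)^2 .
\]
To see this, let $P_c$ be the law $N((\gamma'-\gamma)c,(\gamma'-\gamma)I)$, and let $\bar P$ be the conditional law of $U_{\gamma'}-U_\gamma$. The left side is $\omega^2(\gamma'-\gamma)+2\log(dP_x/dP_c)+2\log(dP_c/d\bar P)$. The last ratio has mean one, so it exceeds $N$ with probability at most $1/N$. The middle term equals $(\gamma'-\gamma)\|x-c\|_2^2+2\langle x-c,\mathcal B_{\gamma'}-\mathcal B_\gamma\rangle$, and a Gaussian tail bound completes the proof.

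(c) Except with probability $1/N$, $J(j,\gamma)\ge J(j,0)+\omega^2\gamma-2\log N$. This is Markov's inequality, since the exponential factor has mean one over $\mathcal B$.

(d) The I-MMSE identity \cite{GSV} states that twice the derivative of the mutual information $I(x;U_\gamma)$ is the minimum MSE, which here is $R_n(n/\gamma)$. Thus
\[
\E J(0,ng)=n\int_0^g\big(R_n(1/t)+\omega^2\big)dt .
\]
Moreover, $\operatorname{Var}J(0,\gamma)\le4n$. Indeed, the law of $J(0,\gamma)$ given $x$ is the same at all points of the orbit. Its gradient with respect to $\mathcal B_\gamma/\sqrt\gamma$ is $2\sqrt\gamma\,(x-\E(x|U_\gamma))$, so the Gaussian Poincar\'e inequality bounds the variance by $4\gamma R_n(n/\gamma)\le4n$.

{\em The grid.} Fix a small $\beta$ for which $K=2/\beta^2$ is an integer. Choose a multiple $b\le\beta n$ of $K$ with $b/n$ bounded away from zero, and a multiple $m'$ of $b$ with $m'/n\to\delta'$. Let $j$ range over the multiples of $b$ up to $m'$, and let $\tau$ range over $\{(1+\beta)^i-1:i\ge0\}$. For each $\tau$ put
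\[
\gamma_\tau=\beta ne^\tau,\qquad\Delta=\beta(1+\tau),\qquad N=\lceil n(1+\tau)\rceil .
\]
The grid point after $\tau$ is $\tau+\Delta$, and $\log N=o(n\Delta)$ uniformly in $\tau$.

For each $(j,\tau)$ with $j>0$, split the measurements $j-b+1,\dots,j$ into $K$ equal sub-blocks. Start from the list $\{0\}$. At each sub-block, apply Lemma \ref{lem:block} to every element of the current list, conditionally on the earlier measurements, the earlier lists, and $U$ up to time $\gamma_\tau$. The final list has at most $3^K$ elements. Apply (b) to each of them, with $\gamma=\gamma_\tau$ and $\gamma'=\gamma_{\tau+\Delta}$. Also apply (c) at every $(j,\gamma_\tau)$, and apply (b) with $j=m'$, $c=0$, $\gamma=0$, $\gamma'=\beta n$, and $N=n$. Finally, require that $J(0,\gamma_\tau)\ge\E J(0,\gamma_\tau)-n\Delta$.

For fixed $\beta$, the failure probabilities at a given $\tau$ add up to $O(1/(n(1+\tau)))$. Their sum over the grid tends to zero, whatever the value of $\omega$. From now on we assume that nothing fails and that $n$ is large.

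Let $\ell_i$ be the minimum of $\ell$ over the list after $i$ sub-blocks. Then $\log B_1\ge\ell_0\ge\dots\ge\ell_K$. Lemma \ref{lem:block} gives $h_i+4\Delta\ge\ell_{i-1}+\frac2\beta(\ell_i-\ell_{i-1})$, where $h_i$ belongs to the $i$th sub-block. Averaging over $i$ and using (a), we obtain
\begin{equation}\label{eq:avg}
\frac{J(j,\gamma_\tau)-J(j-b,\gamma_\tau)}{b}\ge(1+\beta)\ell_K-\beta\log B_1-4\Delta .
\end{equation}

{\em Removing the blocks one at a time.} Let $C_1=9+\log B_1$, and define
\[
T_j=\beta n+(1+C_1\beta)(m'-j),\qquad\Lambda_j=\min_\tau\big[J(j,\gamma_\tau)-T_j\tau\big].
\]
The minimum is attained, by (c) and because $\omega>0$. Let $j>0$, and let $\tau$ be a minimizer. Then $J(j,\gamma_{\tau+\Delta})-J(j,\gamma_\tau)\ge T_j\Delta$. Since $\log N=o(T_j\Delta)$, fact (b) gives $(\gamma_{\tau+\Delta}-\gamma_\tau)e^{\ell_K}\ge e^{-\beta}T_j\Delta$. Using $\gamma_{\tau+\Delta}-\gamma_\tau\le\gamma_\tau\Delta e^\Delta$, we get
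\[
\ell_K\ge\log\frac{T_j}{\beta n}-\tau-2\Delta .
\]
The logarithm is nonnegative and $\beta\tau\le\Delta$. So the right side of \eqref{eq:avg} is at least $\log\frac{T_j}{\beta n}-\tau-C_1\beta(1+\tau)$. Evaluating the expression that defines $\Lambda_{j-b}$ at the same $\tau$ yields
\[
\Lambda_{j-b}\le\Lambda_j-b\log\frac{T_j}{\beta n}+C_1\beta b .
\]

We sum this inequality over $j$. Since $T_j\ge b+m'-j$, we have $\sum_{j>0}b\log T_j\ge\int_0^{m'}\log t\,dt=m'\log(m'/e)$. Also $\Lambda_{m'}\le J(m',\beta n)\le J(m')+2B_1\beta n$ by (b). Now insert (d) into $\Lambda_0$, and write $\gamma_\tau=ng$ and $\delta_n=m'/n$. The result is
\begin{equation}\label{eq:final}
\frac{J(m')}{n}\ge\inf_{g\ge\beta}\Big[\int_0^g\big(R_n(1/t)+\omega^2\big)dt+\delta_n\log\frac{\delta_n}{eg}-C_2\beta\Big(1+\log\frac g\beta\Big)\Big],
\end{equation}
where $C_2$ depends only on $B_1$ and $\delta'$.

{\em Passing to the limit.} The derivative of the bracket with respect to $\log g$ is $\kappa_n(\sqrt g)+\omega^2g-\delta_n-C_2\beta$. There is a $g_0$ such that this derivative is positive on $[g_0,\infty)$ for all small $\beta$ and all large $n$. If $\omega_\infty>0$ this is clear. Otherwise $\delta'<d$, and it follows from the second assertion of Proposition \ref{prop:dim}. So we may restrict the infimum to $g\le g_0$. By bounded convergence, the lower limit of the right side of \eqref{eq:final} is at least $\Psi(\delta')-C_2\beta(1+\log(g_0/\beta))$, where
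\[
\Psi(u)=\min_{g>0}\Big[\int_0^g\big(R(1/t)+\omega_\infty^2\big)dt+u\log\frac{u}{eg}\Big].
\]

By Theorem \ref{thm:mono}, the minimizer is $g(u)$. The function $\Psi(u)-u\log(u/e)$ is a minimum of affine functions, so it is concave, with derivative $-\log g(u)$. Hence $\Psi'(u)=\log V(u)$. As $u\to0$, $V(u)$ stays between $V(\delta')$ and $B_1$, so $g(u)\to0$ and $\Psi(u)\to0$. Therefore $\Psi(\delta')=\int_0^{\delta'}\log V(u)\,du$. Choosing $\beta$ small enough completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{MMB} C.~A. Metzler, A.~Maleki, and R.~G. Baraniuk, ``From denoising to compressed sensing,'' {\em IEEE Trans. Inform. Theory}, vol.~62, 2016. arXiv:1406.4175.

\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' {\em Proc. Natl. Acad. Sci.}, vol.~106, 2009.

\bibitem{RFP} B.~Recht, M.~Fazel, and P.~A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' {\em SIAM Review}, vol.~52, 2010.

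\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' {\em IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' {\em Found. Comput. Math.}, vol.~12, 2012.

\bibitem{DJM} D.~L. Donoho, I.~Johnstone, and A.~Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' {\em IEEE Trans. Inform. Theory}, vol.~59, 2013.

\bibitem{DGM} D.~L. Donoho, M.~Gavish, and A.~Montanari, ``The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising,'' {\em Proc. Natl. Acad. Sci.}, vol.~110, 2013.

\bibitem{RG} E.~Romanov and M.~Gavish, ``Near-optimal matrix recovery from random linear measurements,'' {\em Proc. Natl. Acad. Sci.}, vol.~115, 2018.

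\bibitem{MTMKZ} A.~Maillard, E.~Troiani, S.~Martin, F.~Krzakala, and L.~Zdeborov\'a, ``Bayes-optimal learning of an extensive-width neural network from quadratically many samples,'' in {\em Proc. NeurIPS}, 2024.

\bibitem{ETBMZ} V.~Erba, E.~Troiani, L.~Biggio, A.~Maillard, and L.~Zdeborov\'a, ``Bilinear sequence regression: A model for learning from long sequences of high-dimensional tokens,'' {\em Phys. Rev. X}, vol.~15, 2025.

\bibitem{XMZK} Y.~Xu, A.~Maillard, L.~Zdeborov\'a, and F.~Krzakala, ``Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications,'' in {\em Proc. COLT}, 2025.

\bibitem{NLS} D.~T. Nguyen, Y.~M. Lu, and S.~Sen, ``Quantitative universality of approximate message passing for rank-one quadratic sensing,'' arXiv:2610.05327, 2026.

\bibitem{BABP} J.~Bun, R.~Allez, J.-P. Bouchaud, and M.~Potters, ``Rotational invariant estimator for general noisy matrices,'' {\em IEEE Trans. Inform. Theory}, vol.~62, 2016.

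\bibitem{MKMZ} A.~Maillard, F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a, ``Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising,'' {\em J. Stat. Mech.}, 2022.

\bibitem{TEKMZ} E.~Troiani, V.~Erba, F.~Krzakala, A.~Maillard, and L.~Zdeborov\'a, ``Optimal denoising of rotationally invariant rectangular matrices,'' in {\em Proc. Mathematical and Scientific Machine Learning}, 2022.

\bibitem{PBM} F.~Pourkamali, J.~Barbier, and N.~Macris, ``Matrix inference in growing rank regimes,'' {\em IEEE Trans. Inform. Theory}, vol.~70, 2024.

\bibitem{Voi} D.~Voiculescu, ``The analogues of entropy and of Fisher's information measure in free probability theory, I,'' {\em Comm. Math. Phys.}, vol.~155, 1993.

\bibitem{MT} A.~Montanari and D.~Tse, ``Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula),'' in {\em Proc. IEEE Inform. Theory Workshop}, 2006.

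\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' {\em IEEE Trans. Inform. Theory}, vol.~65, 2019.

\bibitem{Ree} G.~Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' arXiv:1710.04580, 2017.

\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' {\em Proc. Natl. Acad. Sci.}, vol.~116, 2019.

\bibitem{CST} E.~J. Cand\`es, C.~A. Sing-Long, and J.~D. Trzasko, ``Unbiased risk estimates for singular value thresholding and spectral estimators,'' {\em IEEE Trans. Signal Process.}, vol.~61, 2013.

\bibitem{DS} R.~B. Dozier and J.~W. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' {\em J. Multivariate Anal.}, vol.~98, 2007.

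\bibitem{Bia} P.~Biane, ``On the free convolution with a semi-circular distribution,'' {\em Indiana Univ. Math. J.}, vol.~46, 1997.

\bibitem{Lew} A.~S. Lewis, ``The convex analysis of unitarily invariant matrix functions,'' {\em J. Convex Anal.}, vol.~2, 1995.

\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' {\em Inf. Inference}, vol.~9, 2020. arXiv:1708.03950.

\bibitem{Pas} L.~A. Pastur, ``On the spectrum of random matrices,'' {\em Theoret. Math. Phys.}, vol.~10, 1972.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\em IEEE Trans. Inform. Theory}, vol.~51, 2005.

\end{thebibliography}

\end{document}
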